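\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\ket}[1]{\lvert #1 \rangle}
\newcommand{\ip}[2]{\langle #1 \vert #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Depth-Independent Certificates\\ for Smooth Encoding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum classifier can be protected against perturbations of its classical input by adding noise to the gates that load the data. For Gaussian noise of variance $\sigma^2$ and $L$ encoding layers, Saxena et al.\ certify the radius $\sigma\Phi^{-1}(p)/\sqrt L$ at confidence $p$, which vanishes for deep circuits. We show that this decay stops. For every noise density and every finite set of encoding Hamiltonians, a circuit on $d$ qubits has a certified radius of order $1/\sqrt d$ at any depth. For Pauli rotations we prove that the relative entropy between two encoded states is at most an explicit constant times the entropy that the noise has produced, and that this constant is the best possible. The resulting radius is asymptotically exact for wide circuits at high confidence, and within a factor $2.27$ of the optimum for wide circuits at every fixed confidence.
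\end{abstract}

\section{Introduction}

Many Quantum Machine Learning (QML) models load the same data point repeatedly, because each further encoding layer enlarges the set of functions that the model can express \cite{schuld}. Each layer also gives an adversary who shifts the input one more place to act. A useful robustness certificate must therefore control how these effects add up.

Saxena et al.\ \cite{saxena} carried randomized smoothing \cite{cohen} over to this setting. They follow every encoding layer by a noise channel, which for a Pauli rotation is phase damping. Their main theorem bounds the distance between two encoded states by the distance between two classical product distributions. For Gaussian noise and $L$ layers, a prediction with confidence $p$ is certified within the radius
\begin{equation}\label{eq:old}
\frac{\sigma}{\sqrt L}\,\Phi^{-1}(p).
\end{equation}
This argument treats the circuit as if it could read all $L$ noisy copies of the input.

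A circuit cannot do so for free. An encoding gate only affects coherences, and the noise converts these same coherences into entropy. The unitary gates between the layers do not remove entropy, and $d$ qubits hold at most $d\ln2$ of it. We find the exact rate at which entropy can be exchanged for distinguishability. For Pauli rotations it gives the radius
\begin{equation}\label{eq:new}
r(d,\sigma,p):=2\sinh\Big(\frac{\sigma^2}{2}\Big)\sqrt{\frac{\kappa(p)}{d\ln 2}},
\end{equation}
where $\kappa(p):=-\frac12\ln\big(4p(1-p)\big)$. The circuit and the noise are those of \cite{saxena}, and $L$ does not appear.

\noindent The paper makes three contributions:
\begin{itemize}
\item A depth-independent certificate for arbitrary encoding Hamiltonians and noise densities (Theorem~\ref{th:general}).
\item A sharp relative entropy inequality for Pauli rotations, valid for shifts of any size, multidimensional data and nonlinear features (Theorems~\ref{th:layer} and~\ref{th:main}).
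\item Matching circuits (Theorem~\ref{th:opt}). They show that the constant in this inequality is optimal for every noise level and every shift. They also show that \eqref{eq:new} is the optimal depth-independent radius, up to a factor $1+o(1)$, whenever $1\ll\ln\frac1{1-p}\ll d$.
\end{itemize}

\section{Background}

\noindent\textbf{Notations and Definitions:}
\begin{itemize}
\item $X^H$ is the adjoint, $\lVert X\rVert$ the operator norm, $\iota$ the imaginary unit, and $\Phi$ the standard Gaussian distribution function.
\item For states $\rho,\tau$, the entropy is $S(\rho):=-\Tr\rho\ln\rho$, the relative entropy is $D(\rho\Vert\tau):=\Tr\rho(\ln\rho-\ln\tau)$, and the trace distance is $T(\rho,\tau):=\frac12\lVert\rho-\tau\rVert_1$.
\item We use the following standard facts \cite{watrous}. The function $D$ is jointly convex, lower semicontinuous, and does not increase under channels (data processing). Pinsker's inequality says $T\le\sqrt{D/2}$. The entropy is concave and does not decrease under unital channels, i.e., channels that fix $\Id$.
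\end{itemize}

\noindent\textbf{Smooth Encoding Schemes:} We work in the model of \cite{saxena}.

\begin{definition}[Smooth Sequential Encoding]\label{def:enc}
Let $\rho_0$ be a state of $d$ qubits, $W_1,\dots,W_L$ unitaries, $U_1(x),\dots,U_L(x)$ data-dependent unitaries, and $\delta_1,\dots,\delta_L$ independent noise variables. Put $\tilde\rho_0(x):=\rho_0$ and
\begin{align*}
\N_{l,x}(\rho)&:=\E\big[U_l(x+\delta_l)\,\rho\,U_l(x+\delta_l)^H\big],\\
\tilde\rho_l(x)&:=\N_{l,x}\big(W_l\,\tilde\rho_{l-1}(x)\,W_l^H\big).
\end{align*}
A classifier is a function $f(x):=\Tr(\Pi\tilde\rho_L(x))$ with $0\preceq\Pi\preceq\Id$. This includes an arbitrary channel before the measurement. The \emph{produced entropy} is
\[
\Sigma(x):=S(\tilde\rho_L(x))-S(\rho_0)\le d\ln2 .
\]
\end{definition}

\subsubsection{Hamiltonian layers} Here $x\in\mathbb R$ and $U_l(x)=\exp(-\iota xH_l)$ for a Hermitian matrix $H_l$.

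\subsubsection{Pauli layers} Here $x\in\mathbb R^n$ and $U_l(x)=\exp(-\iota\varphi_l(x)Z_l/2)$, where $Z_l$ is a Pauli string and $\varphi_l$ is a measurable real feature. Let $P_\pm:=(\Id\pm Z_l)/2$. For a matrix $X$ and $c\in\mathbb C$ write
\[
X[c]:=P_+XP_++P_-XP_-+c\,P_+XP_-+\bar c\,P_-XP_+ .
\]
The map $X\mapsto X[c]$ is a unitary conjugation if $|c|=1$, and hence a unital channel if $|c|\le1$. The layer acts as
\[
\N_{l,x}(\rho)=\rho[a_l(x)],\qquad a_l(x):=\E\,e^{-\iota\varphi_l(x+\delta_l)} .
\]
In a \emph{Gaussian Pauli layer}, $\varphi_l(x)$ is one coordinate $x_i$ of $x$ and the noise is centered Gaussian with variance $\sigma^2>0$. Then $a_l(x)=\eta e^{-\iota x_i}$ with $\eta:=e^{-\sigma^2/2}$. This is the rotation followed by phase damping of \cite[Theorem~4]{saxena}. As there, each such gate counts as one layer.

\medskip
\noindent\textbf{Adversarial Robustness:} A radius is certified at confidence $p\in(\frac12,1)$ if $f(x)\ge p$ implies $f(y)>\frac12$ for all $y$ closer to $x$ than this radius. The following quantity is the best that a certificate can achieve without reference to the depth or the trained gates.

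\begin{definition}[Optimal Depth-Independent Radius]
$r^*(d,\sigma,p)$ is the infimum of $|x-y|$ over all $x,y\in\mathbb R$ and all $d$-qubit classifiers with any number of Gaussian Pauli layers such that $f(x)\ge p$ and $f(y)\le\frac12$.
\end{definition}

\section{Related Works}

Certificates against perturbations of a quantum input state have been derived from differential privacy \cite{du,winderl} and from hypothesis testing \cite{weber}. For classical inputs, the Lipschitz bounds of Berberich et al.\ \cite{berberich} grow linearly in $L$, and smoothing \cite{saxena} reduces this to $\sqrt L$. Recio-Armengol et al.\ \cite{recio} give a continuity bound that saturates in depth under depolarizing noise, which drives every state to the maximally mixed one. Smoothing noise does not act in this way, since it fixes all states that commute with the encoding Hamiltonian. Turning a divergence bound into a certified radius, as we do, is standard in classical smoothing \cite{li,dvijotham}.

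The same channels are studied in quantum metrology, where the reduction used in \cite{saxena} is known as classical simulation \cite{matsumoto}. With unrestricted controls, $L$ dephased rotations give Fisher information at most $L\eta^2/(1-\eta^2)$, which is asymptotically attainable \cite{maccone}. Consequences for channel discrimination appear in \cite{sieniawski}, and classical simulation is exact for bosonic dephasing \cite{huang}. The chain rule of Fang et al.\ \cite{fang} bounds the growth of relative entropy by a fixed amount per channel use. All these bounds deteriorate without limit as $L$ grows.

The closest result that we know is due to Zhou \cite[Theorem~4]{zhou}. For a \emph{single} qubit with unital controls, the Fisher information of dephased rotations stays bounded in $L$. With a bounded ancilla, the bound given there is $O(L)$ \cite[Table~I]{zhou}. We treat any number of qubits and finite shifts, and we determine the optimal constants.

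Entropy has long served as a budget for noisy circuits without fresh qubits \cite{aharonov,benor}. Two classical results are similar in spirit to ours: the length-independent weight bound for regular branching programs \cite{braverman}, which is linear in the number of states, and bounds on the response of Markov processes by their dissipation \cite{ptaszynski}. Our main tool is Kosaki's variational formula for the relative entropy \cite{kosaki}.

\section{Methods}

\subsection{Smoothing as Entropy Production}

We compare the circuit on two inputs $x$ and $y$. In each layer we bound the increase of relative entropy by a multiple of the increase of entropy, and then sum over the layers. We begin with the general setting of \cite[Theorem~3]{saxena}. All proofs are in the appendix.

For a Hamiltonian layer, let $\lambda_1,\dots,\lambda_m$ be the \emph{distinct} eigenvalues of $H_l$, and define the $m\times m$ matrix
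\[
A_l(x):=\big[\E\,e^{-\iota(\lambda_i-\lambda_j)(x+\delta_l)}\big]_{ij}.
\]

\begin{theorem}[Smooth Sequential Encoding: Any Hamiltonian]\label{th:general}
Suppose that all layers are Hamiltonian layers and that each $\delta_l$ has a density. Then the smallest eigenvalue $\alpha_l$ of $A_l(0)$ is positive. Let $\Gamma:=\max_l\lVert A_l'(0)\rVert/\alpha_l$. Whenever $\Gamma|x-y|\le1$:
\begin{enumerate}[label=(\alph*)]
\item $D(\tilde\rho_L(y)\Vert\tilde\rho_L(x))\le\Gamma^2|x-y|^2\,\Sigma(y)$.
\item $T(\tilde\rho_L(x),\tilde\rho_L(y))\le\Gamma|x-y|\sqrt{(d\ln2)/2}$.
\item If $f(x)\ge p>\frac12$ and $\Gamma|x-y|<\sqrt{\kappa(p)/(d\ln2)}$, then $f(y)>\frac12$.
\end{enumerate}
\end{theorem}

Since $\Gamma$ is a maximum over the layers, it is bounded independently of $L$ when the noisy encoding gates come from a fixed finite set.

\subsection{Smoothing Pauli Rotation Gates}

For Pauli layers we obtain the optimal constant and remove the restriction on the shift. For $a,b$ in the open unit disc let
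\[
K(a,b):=\frac{|a-b|^2}{(1-|a|^2)(1-|b|^2)} .
\]

\begin{theorem}[One Pauli Layer: Entropic Chain Rule]\label{th:layer}
For all positive definite states $\rho,\tau$ and all $|a|,|b|<1$,
\[
D(\rho[a]\Vert\tau[b])\le D(\rho\Vert\tau)+K(a,b)\big(S(\rho[a])-S(\rho)\big).
\]
\end{theorem}

Joint convexity alone does not give this constant. The proof uses a stronger property: at every interior point, the function $(a,b)\mapsto D(\rho[a]\Vert\tau[b])$ is touched from below by a constant plus a positive semidefinite Hermitian form. Summing over the layers yields our \textbf{main} result.

\begin{theorem}[Smooth Sequential Encoding: Any Depth]\label{th:main}
Suppose that all layers are Pauli layers with $|a_l(x)|,|a_l(y)|<1$, and let $K:=\max_lK(a_l(y),a_l(x))$. Then:
\begin{enumerate}[label=(\alph*)]
\item $D(\tilde\rho_L(y)\Vert\tilde\rho_L(x))\le K\,\Sigma(y)\le Kd\ln2$.
\item $T(\tilde\rho_L(x),\tilde\rho_L(y))\le\sqrt{(Kd\ln2)/2}$.
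\item If $f(x)\ge p>\frac12$ and $Kd\ln2<\kappa(p)$, then $f(y)>\frac12$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Gaussian Smooth Encoding: Any Depth]\label{cor:gauss}
For Gaussian Pauli layers and $x,y\in\mathbb R^n$:
\begin{enumerate}[label=(\alph*)]
\item The encoded states satisfy
\[
D(\tilde\rho_L(y)\Vert\tilde\rho_L(x))\le\max_i\frac{\sin^2\frac{x_i-y_i}{2}}{\sinh^2\frac{\sigma^2}{2}}\;d\ln2 .
\]
\item If $f(x)\ge p>\frac12$ and $\lVert x-y\rVert_\infty<r(d,\sigma,p)$, then $f(y)>\frac12$.
\item $r(d,\sigma,p)\ge\sigma\Phi^{-1}(p)/\sqrt{L_*}$, where
\[
L_*:=\frac{\sigma^2\,d\ln2}{\sinh^2(\sigma^2/2)}\le\frac{4d\ln2}{\sigma^2}.
\]
\end{enumerate}
\end{corollary}

By (c), one may replace $L$ by $\min(L,L_*)$ in \eqref{eq:old}. Beyond depth $L_*$ the radius improves by a factor of at least $\sqrt{L/L_*}$.

\subsection{Additional Remarks}

\paragraph{Size of the gain} Take $d=4$, $\sigma=1$ and $p=0.9$. Formula \eqref{eq:old} gives about $0.32$ for $L=16$ and $0.13$ for $L=100$, while \eqref{eq:new} gives about $0.45$ for every $L$. For shallow circuits \eqref{eq:old} can be larger, and one uses the larger of the two. Note that \eqref{eq:new} is an $l_\infty$ radius and does not depend on the data dimension.

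\paragraph{Other operations between the layers} The proofs are unchanged if the $W_l$ are replaced by unital channels. They do not extend to resets. With resets, a counter on $O(\log L)$ qubits can take a majority vote over $L$ independent probes, and the radius is again of order $1/\sqrt L$.

\paragraph{Dependence on the gates} Theorem~\ref{th:general} needs a gate-dependent constant. On one qubit, $L$ consecutive layers with $H_l=Z/(2\sqrt L)$ and Gaussian noise multiply the coherence by $\eta e^{-\iota\sqrt Lx}$. A shift of $\pi/\sqrt L$ then reverses its sign.

\section{Tightness of the Certificate}

Saxena et al.\ assess their certificate by attacking trained models. We assess ours by constructing the least robust models of a given width, and we report no numerical experiments.

\begin{theorem}[Gaussian Smooth Encoding: Optimality]\label{th:opt}
Fix $\sigma>0$ and let $d\to\infty$.
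\begin{enumerate}[label=(\alph*)]
\item For fixed $x,y\in\mathbb R$, the supremum of $D(\tilde\rho_L(y)\Vert\tilde\rho_L(x))$ over all $d$-qubit encodings with Gaussian Pauli layers is
\[
(1-o(1))\,\frac{\sin^2\frac{x-y}{2}}{\sinh^2\frac{\sigma^2}{2}}\;d\ln2 .
\]
\item If $p=p_d\to1$ and $\ln\frac1{1-p}=o(d)$, then
\[
r^*(d,\sigma,p)=(1+o(1))\,r(d,\sigma,p).
\]
\item For fixed $p\in(\frac12,1)$,
\[
1\le\frac{r^*(d,\sigma,p)}{r(d,\sigma,p)}\le e\sqrt{\ln2}+o(1),
\]
where $e\sqrt{\ln 2}<2.27$. Circuits with $L\le d(1+2/\sigma^2)$ suffice for the upper bound.
\end{enumerate}
\end{theorem}

Part (c) uses independent Ramsey probes with a tuned interrogation time, as in \cite{huelga}. The circuits for (a) and (b) are different. Two work qubits hold a nearly pure state, whose versions for $x$ and $y$ are slowly pulled apart. Noise events are detected and undone, and their times are stored in compressed form in the other qubits, in the spirit of algorithmic cooling \cite{schulman}. The work qubits are then tested against the state expected for $x$, as in Kennedy's receiver \cite{kennedy}. For (b) we run such tests on an adaptive schedule that resembles bold play in gambling \cite{dubins}.

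Part (b) also shows that the usual Gaussian formula fails for the sharp certificate. Put $J:=d\ln2/(2\sinh^2(\sigma^2/2))$, so that $D\le J(x-y)^2/2$ by Corollary~\ref{cor:gauss}. A classical Gaussian shift with this relative entropy has the radius $\Phi^{-1}(p)/\sqrt J$. As $p\to1$ this is $\sqrt2+o(1)$ times $r(d,\sigma,p)$, so it is not a valid certificate for deep quantum circuits.

\section{Conclusion}

The certified radius of a smooth encoding built from a fixed set of gates does not vanish with depth. It has a floor set by the number of qubits, because the circuit must store the entropy created by the smoothing noise. For Gaussian Pauli layers we determined this floor asymptotically exactly when $1\ll\ln\frac1{1-p}\ll d$, and up to a universal constant for fixed $p$.

Three questions remain open. We do not know the exact asymptotic constant for fixed $p$. The constant $\Gamma$ can be large for weakly smoothed Hamiltonians with many levels, and we do not claim that it is optimal. Finally, our extremal circuits are very deep and use unrestricted unitaries, so restricted architectures may admit larger radii.

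\appendix

We first show how a bound for one layer becomes a certificate.

\begin{lemma}\label{lem:sum}
Fix $x,y$ and $K\ge0$. Suppose that every layer satisfies
\begin{multline}\label{eq:step}
D(\N_{l,y}(\rho)\Vert\N_{l,x}(\tau))\le D(\rho\Vert\tau)\\
+K\big(S(\N_{l,y}(\rho))-S(\rho)\big)
\end{multline}
for all positive definite states $\rho,\tau$. Then statements (a)--(c) of Theorem~\ref{th:main} hold with this $K$.
\end{lemma}

\begin{proof}
If $\rho_0\succ0$, all states in the circuit are positive definite by unitality. The $W_l$ neither increase $D$ nor decrease $S$, so summing \eqref{eq:step} gives (a). A general $\rho_0$ is replaced by $(1-\epsilon)\rho_0+\epsilon2^{-d}\Id$. As $\epsilon\to0$, (a) follows from lower semicontinuity of $D$ and continuity of $S$. Pinsker's inequality gives (b).

If $f(y)\le\frac12<p\le f(x)$, the relative entropy of the Bernoulli law with mean $f(y)$ from that with mean $f(x)$ is at least $\frac12\ln\frac1{2p}+\frac12\ln\frac1{2(1-p)}=\kappa(p)$. Data processing and (a) then give $\kappa(p)\le Kd\ln2$, which proves (c).
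\end{proof}

The entropy difference in \eqref{eq:step} is nonnegative, so \eqref{eq:step} remains true when $K$ is increased.

\begin{proof}[\textbf{Theorem \ref{th:general}: Proof}]
Fix a layer and drop its index. For $u\ne0$ we have $u^HA(0)u=\E\,|\sum_ju_je^{\iota\lambda_j\delta}|^2>0$, because a nonzero exponential sum has isolated zeros. Thus $\alpha>0$. The matrices $A(x)$ and $A'(x)$ are unitarily conjugate to $A(0)$ and $A'(0)$. Hence $A(x)\succeq\alpha\Id$ for all $x$, and
\[
\beta:=\lVert A(y)-A(x)\rVert/\alpha\le\Gamma|x-y|\le1 .
\]
By Lemma~\ref{lem:sum} it suffices to prove \eqref{eq:step} with the constant $\beta^2$. For $\beta=0$ this is data processing. Assume $\beta>0$. Then $A(0)\neq\Id$, so $\alpha<1$.

Let $P_i$ be the spectral projections of $H$, and put $\mathcal M_C(\rho):=\sum_{ij}C_{ij}P_i\rho P_j$. This is a unital channel whenever $C\succeq0$ has unit diagonal. We have $\N_x=\mathcal M_{A(x)}$, and we write $\mathcal P:=\mathcal M_\Id$. Define
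\[
B_z:=\frac{A(z)-\alpha\Id}{1-\alpha},\qquad E:=\frac{A(y)-A(x)}{\alpha\beta}.
\]
The matrix $E$ has norm one and zero diagonal. So $B_x$, $B_y$ and $\Id+sE$ for $|s|\le1$ all define unital channels. With $\omega_s:=\mathcal M_{\Id+sE}(\rho)$,
\begin{align*}
\N_y(\rho)&=(1-\alpha)\mathcal M_{B_x}(\rho)+\alpha\,\omega_\beta,\\
\N_x(\tau)&=(1-\alpha)\mathcal M_{B_x}(\tau)+\alpha\,\mathcal P\tau .
\end{align*}
Let $g(s):=D(\omega_s\Vert\mathcal P\rho)$. Since $\mathcal P\omega_s=\mathcal P\rho$, we have $D(\omega_s\Vert\mathcal P\tau)=g(s)+D(\mathcal P\rho\Vert\mathcal P\tau)$. Joint convexity and data processing give
\begin{equation}\label{eq:g1}
D(\N_y(\rho)\Vert\N_x(\tau))\le D(\rho\Vert\tau)+\alpha g(\beta).
\end{equation}

Put $V:=\mathcal M_E(\rho)$ and $R:=(\omega_s+t\Id)^{-1}$. Then $g(0)=g'(0)=0$ and $g''(s)=\int_0^\infty\Tr[(RV)^2]\,dt$. Differentiating twice more gives $g^{(4)}(s)=6\int_0^\infty\Tr[(RV)^4]\,dt\ge0$. Therefore $g(s)/s^2=\int_0^1(1-u)g''(us)\,du$ is convex on $[-1,1]$, and $g(\beta)\le\beta^2\max\{g(1),g(-1)\}$. The channels $\mathcal M_{\Id\pm E}$ fix $\mathcal P\rho$, so $g(\pm1)\le D(\rho\Vert\mathcal P\rho)$. Hence
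\begin{equation}\label{eq:g2}
g(\beta)\le\beta^2\big(S(\mathcal P\rho)-S(\rho)\big).
\end{equation}
Finally, $\N_y=(1-\alpha)\mathcal M_{B_y}+\alpha\mathcal P$, so concavity of $S$ gives
\begin{equation}\label{eq:g3}
S(\N_y(\rho))-S(\rho)\ge\alpha\big(S(\mathcal P\rho)-S(\rho)\big).
\end{equation}
Inequalities \eqref{eq:g1}--\eqref{eq:g3} prove the claim.
\end{proof}

The next lemma is the key to the sharp constant.

\begin{lemma}\label{lem:quad}
Let $\rho,\tau$ be positive definite states. For $z=(a,b)$ with $|a|,|b|\le1$ let $G(z):=D(\rho[a]\Vert\tau[b])$. For every interior point $z_0$ there are $c_0\in\mathbb R$ and a $2\times2$ matrix $M\succeq0$ such that
\[
G(z)\ge c_0+z^HMz\quad\text{for all }z,
\]
with equality at $z_0$.
\end{lemma}

\begin{proof}
We first derive the form of Kosaki's formula \cite{kosaki} that we need. For positive definite states $\rho',\tau'$, a matrix $X$ and $t>0$, let
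\begin{multline*}
Q_t(\rho',\tau';X):=\Tr\rho'(\Id-X)^H(\Id-X)\\+t^{-1}\Tr\tau'XX^H .
\end{multline*}
Let $r_j$ and $s_i$ be the eigenvalues of $\rho'$ and $\tau'$, and let $w_{ij}$ be the squared moduli of the overlaps of their eigenvectors. Expanding $X$ between the two eigenbases and minimizing entry by entry gives $\min_XQ_t=\sum_{ij}w_{ij}r_js_i/(tr_j+s_i)$. The minimizer is unique and continuous in $t$. Therefore
\begin{align*}
D_t(\rho'\Vert\tau')&:=\frac1t\Big(\frac1{1+t}-\min_XQ_t\Big)\\
&\phantom{:}=\sum_{ij}w_{ij}\frac{r_j(r_j-s_i)}{(1+t)(tr_j+s_i)}
\end{align*}
satisfies $\int_0^\infty D_t\,dt=\sum_{ij}w_{ij}r_j\ln(r_j/s_i)=D(\rho'\Vert\tau')$.

Let $G_t(z):=D_t(\rho[a]\Vert\tau[b])$. By unitality, the eigenvalues of $\rho[a]$ and $\tau[b]$ are bounded below uniformly in $z$. So $|G_t(z)|\le C(1+t)^{-2}$ with $C$ independent of $z$ and $t$.

Fix $t$, let $X$ be the minimizer at $z_0$, and write $X_0:=X[0]$ and $X_1:=X-X_0$. We use the trial matrices $X[c]$, $c\in\mathbb C$. The block-diagonal part of $X[c]X[c]^H$ is $X_0X_0^H+|c|^2X_1X_1^H$, and its $(+,-)$ block is $c$ times a fixed matrix. The matrix $(\Id-X[c])^H(\Id-X[c])$ has the same structure. Hence
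\[
Q_t(\rho[a],\tau[b];X[c])=k+q|c|^2+2\operatorname{Re}\big(\bar c\,(ua+vb)\big),
\]
where $k\in\mathbb R$ and $u,v\in\mathbb C$ do not depend on $a,b,c$, and
\[
q=\Tr\rho[0]X_1^HX_1+t^{-1}\Tr\tau[0]X_1X_1^H\ge0 .
\]
If $q=0$, then $X_1=0$ and $u=v=0$, and we read $0/0$ as $0$. Minimizing over $c$ shows that
\[
G_t(z)\ge p_t(z):=\frac1t\Big(\frac1{1+t}-k+\frac{|ua+vb|^2}{q}\Big).
\]
Equality holds at $z_0$, because $X[1]=X$.

It remains to integrate over $t$. The polynomial $p_t$ is convex. It is at most $C(1+t)^{-2}$ on a fixed ball around $z_0$, and at least $-C(1+t)^{-2}$ at the center. So $|p_t|\le3C(1+t)^{-2}$ on that ball. Its coefficients are therefore $O((1+t)^{-2})$, and they are measurable in $t$. The integral $\int_0^\infty p_t\,dt$ has the required form.
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:layer}: Proof}]
Apply Lemma~\ref{lem:quad} at $z_0=(a,b)$ and write $\lVert z\rVert_M^2:=z^HMz$.

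Choose $w\in\mathbb C$ orthogonal to $a$ in the plane, with $|w|^2=1-|a|^2$. Then $|a\pm w|=1$, so $S(\rho[a\pm w])=S(\rho)$. In $G(a',b)=-S(\rho[a'])-\Tr\rho[a']\ln\tau[b]$, the last term is real affine in $a'$. Hence
\begin{align}
S(\rho[a])-S(\rho)&=\tfrac12\sum_\pm G(a\pm w,b)-G(a,b)\nonumber\\
&\ge M_{11}(1-|a|^2).\label{eq:M11}
\end{align}
Next write $b=|b|\zeta$ with $|\zeta|=1$, so that $(a,b)=|b|(\zeta,\zeta)+(a-b)(1,0)$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\lVert(a,b)\rVert_M^2&\le\big(|b|\,\lVert(\zeta,\zeta)\rVert_M+|a-b|\sqrt{M_{11}}\big)^2\\
&\le\lVert(\zeta,\zeta)\rVert_M^2+\frac{|a-b|^2}{1-|b|^2}M_{11}.
\end{align*}
Add $c_0$ to both sides. The left side becomes $G(a,b)$, and $c_0+\lVert(\zeta,\zeta)\rVert_M^2\le G(\zeta,\zeta)=D(\rho\Vert\tau)$. Now use \eqref{eq:M11}.
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:main} and Corollary \ref{cor:gauss}: Proof}]
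Theorem~\ref{th:layer} gives \eqref{eq:step}, so Lemma~\ref{lem:sum} proves Theorem~\ref{th:main}. Since $(1-\eta^2)/(2\eta)=\sinh(\sigma^2/2)$, for real $x,y$ we have
\begin{equation}\label{eq:K}
K(\eta e^{-\iota y},\eta e^{-\iota x})=\frac{\sin^2((x-y)/2)}{\sinh^2(\sigma^2/2)} .
\end{equation}
This gives part (a) of the corollary, and $|\sin u|\le|u|$ gives (b).

For (c), let $z=\Phi^{-1}(p)$. The square $[-z,z]^2$ contains the disc of radius $z$, and comparing their Gaussian measures gives $(2p-1)^2\ge1-e^{-z^2/2}$. This says $\kappa(p)\ge z^2/4$, which is the claimed bound on $r$. The bound on $L_*$ follows from $\sinh u\ge u$.
\end{proof}

\medskip
\noindent\textbf{Construction of the matching circuits:}
From now on $\sigma$ is fixed, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\sigma$. A \emph{gate} is the Gaussian Pauli layer for $Z$ on the first qubit. We consider two inputs $z\in\{x,y\}\subset\mathbb R$ and put $a_z:=\eta e^{-\iota z}$. We assume that
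\[
K:=|a_y-a_x|^2/(1-\eta^2)^2>0 .
\]
Note that $K=O(1)$, although $K$ may tend to zero.

A \emph{protocol} acts on two work qubits, which start in $\ket{00}$. It applies gates, unitaries, and projective measurements with at most four outcomes, each chosen according to the earlier outcomes. It finally accepts or rejects according to its \emph{transcript}, the list of all outcomes. The outcomes of each measurement carry positive \emph{weights} that sum to one. The \emph{cost} of a transcript is the sum of $\ln(1/\text{weight})$ over its outcomes. The \emph{length} of a protocol is the largest total number of gates and measurements in a run.

\begin{lemma}\label{lem:compile}
Take a protocol of length at most $n$, and modify it to stop and reject as soon as the cost exceeds $C_{\max}\ge0$. If $16\,n\,e^{C_{\max}}\le2^d$, then its acceptance probability is a $d$-qubit classifier with Gaussian Pauli layers.
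\end{lemma}

\begin{proof}
Among the partial transcripts with a given number of outcomes, the products of weights sum to at most one. So at most $e^{C_{\max}}$ of them have cost at most $C_{\max}$. Every nonempty complete transcript of the modified protocol extends such a partial transcript by one outcome. Hence there are at most $4ne^{C_{\max}}\le2^{d-2}$ complete transcripts.

Append gates after the decision so that every run has exactly $n+1$ gates. Let $\mathcal T_l$ be the set of transcripts possible at the time of gate $l$, and let $\mathcal T_0$ contain only the empty transcript. No element of $\mathcal T_l$ is a proper prefix of another, so $|\mathcal T_l|\le2^{d-2}$. For each $l$, label the elements of $\mathcal T_l$ by distinct basis states of the other $d-2$ qubits.

Given $s\in\mathcal T_{l-1}$, the operations up to gate $l$ have one Kraus operator $E_{s,s'}$ for each continuation $s'\in\mathcal T_l$, and $\sum_{s'}E_{s,s'}^HE_{s,s'}=\Id$. Different $s$ have disjoint sets of continuations. Therefore
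\[
\psi\otimes\ket s\mapsto\sum_{s'}E_{s,s'}\psi\otimes\ket{s'}
\]
is an isometry on a subspace, and it extends to a unitary $W_l$. For each value of the noise, the final state of this circuit is $\sum_s\psi_s\otimes\ket s$, where $\psi_s$ is the unnormalized state of the protocol with transcript $s$. Let $\Pi$ project onto the accepting labels, and average over the noise.
\end{proof}

\begin{lemma}\label{lem:block}
Fix $\mu\in(0,1]$. For all large $\omega$ there is a protocol $\mathsf B(\mu,\omega)$ of length $O(e^{2\omega}/K^2)$ that either \emph{clicks} or does not, with these properties:
\begin{enumerate}[label=(\roman*)]
\item On input $x$ it clicks with probability $O(e^{-\omega})$.
\item On input $y$ it clicks with probability $1-e^{-\mu}+O(e^{-\omega})$.
\item On input $y$, except with probability $O(e^{-\omega})$, its cost is at most a random variable $\hat C$ with
\[
\E\hat C\le(1+o(1))\frac{\mu\omega}K,\quad\Var\hat C\le(1+o(1))\frac{\mu\omega^2}K .
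\]
\end{enumerate}
Here $\omega\to\infty$, and all estimates are uniform in $x,y$. They hold for any initial state of the work qubits, and successive runs have independent clicks and independent variables $\hat C$.
\end{lemma}

\begin{proof}
Let $\varepsilon:=e^{-\omega}$. The \emph{separation} of two unit vectors is $\sep(\psi,\psi'):=-\ln|\ip{\psi}{\psi'}|^2$. It is additive under tensor products. Two pairs with equal separation are related by a unitary, up to phases.

\emph{Probes.} For small $v\in\mathbb C$, let $\chi(v)$ be the pure qubit state with density matrix
\[
\frac12\begin{bmatrix}1+\sqrt{1-|v|^2}&v\\ \bar v&1-\sqrt{1-|v|^2}\end{bmatrix}.
\]
Pure states whose Bloch vectors are at distance $u$ have squared overlap $1-u^2/4$. Hence
\begin{equation}\label{eq:sep}
\sep(\chi(v),\chi(v'))=\tfrac14|v-v'|^2\big(1+O(|v|^2+|v'|^2)\big).
\end{equation}
On input $z$, the gate multiplies the entry $v$ by $a_z$. The resulting state has smaller eigenvalue
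\[
e(v)=\tfrac12\big(1-\sqrt{1-(1-\eta^2)|v|^2}\big),
\]
and its leading eigenvector is $\chi(F(a_zv))$, where $F(w):=w/\sqrt{1-(\eta^{-2}-1)|w|^2}$. The real derivative of $F$ is the identity plus $O(|w|^2)$. So \eqref{eq:sep} remains true with $\chi(F(v)),\chi(F(v'))$ on its left side.

For small $q>0$ choose
\[
v_y:=2\sqrt{\frac q{1-\eta^2}},\quad v_x:=v_y\Big(1-\frac{\bar a_x(a_y-a_x)}{1-\eta^2}\Big).
\]
Then $|v_y-v_x|^2=\eta^2Kv_y^2$ and $|a_yv_y-a_xv_x|^2=Kv_y^2$. Put $\chi_z:=\chi(v_z)$, $\chi_z':=\chi(F(a_zv_z))$ and $e_z:=e(v_z)$. We obtain $e_y=q(1+O(q))$, $e_x=O(q)$, and
\begin{align*}
t_{\rm in}&:=\sep(\chi_x,\chi_y)=\frac{\eta^2Kq}{1-\eta^2}(1+O(q)),\\
t_{\rm out}&:=\sep(\chi'_x,\chi'_y)=\frac{Kq}{1-\eta^2}(1+O(q)).
\end{align*}

\emph{One step.} The protocol keeps track of a \emph{nominal pair} $\psi_x,\psi_y$ of two-qubit states, determined by the transcript. Until a \emph{fault} occurs, the true state on input $z$ is $\psi_z$. Faults are used only in the analysis. After one, the protocol continues to follow its instructions.

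Suppose that the nominal pair has separation $t\in(0,1]$, and take $q:=\varepsilon t$. For large $\omega$ we have $t_{\rm in}\le t$. Choose qubit states $\nu_x,\nu_y$ with separation $t-t_{\rm in}$. Rotate $\psi_z$ to $\chi_z\otimes\nu_z$ and apply the gate. The result is a mixture, which we view as a random choice between
\[
g_z:=\chi'_z\otimes\nu_z\quad\text{and}\quad h_z:=\chi_z'^{\perp}\otimes\nu_z
\]
with probabilities $1-e_z$ and $e_z$. The pair $g_x,g_y$ has separation
\begin{equation}\label{eq:grow}
t'=t-t_{\rm in}+t_{\rm out}=t+Kq(1+O(\varepsilon)).
\end{equation}
Let $P$ project onto the span of $g_x,g_y$. Measure $\{P,\Id-P\}$, and give these outcomes the weights $1-q$ and $q$.

To analyze this measurement, choose a basis and phases in which $\chi'_x=(1,0)$, $\chi'_y=(\cos\vartheta,\sin\vartheta)$, $\chi_x'^\perp=(0,1)$, $\chi_y'^\perp=(-\sin\vartheta,\cos\vartheta)$ and $m:=\ip{\nu_x}{\nu_y}>0$. With $c:=m\cos\vartheta$ and $s:=m\sin\vartheta$,
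\begin{gather*}
\ip{g_x}{g_y}=\ip{h_x}{h_y}=c,\qquad\ip{g_z}{h_z}=0,\\
\ip{g_y}{h_x}=s=-\ip{g_x}{h_y}.
\end{gather*}
It follows that
\[
Ph_x=\frac{s\,(g_y-cg_x)}{1-c^2},\qquad Ph_y=-\frac{s\,(g_x-cg_y)}{1-c^2}.
\]
These vectors have squared norm $\xi:=s^2/(1-c^2)$ and inner product $c\xi$. Moreover,
\[
\xi\le t_{\rm out}/(1-e^{-t})=O(K\varepsilon).
\]
The vectors $(\Id-P)h_z$ thus have squared norm $1-\xi$ and inner product $c(1-\xi)$. After normalization, their separation is again exactly $t'$.

The new nominal pair is $g_x,g_y$ after outcome $P$, and the normalized vectors $(\Id-P)h_z$ after outcome $\Id-P$. A fault is the event that the mixture is in its component $h_z$ and the outcome is $P$. On either input it has probability
\begin{equation}\label{eq:fault}
e_z\xi=O(K\varepsilon q)=O(\varepsilon)\,(t'-t).
\end{equation}

\emph{The protocol.} Measure both work qubits in the computational basis, with weights $\frac14$, and rotate the result to $\chi(\sqrt\varepsilon)\otimes\ket0$. Everything after this point is independent of the past. Apply one gate and take the leading eigenvectors as the nominal pair. The other component of the mixture counts as a fault and has probability $O(\varepsilon)$. The separation is now $t_0=\Theta(K\varepsilon)$.

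Repeat the step above. The separations $t_0<t_1<\cdots$ are deterministic, and $t_{j+1}=t_j(1+\Theta(K\varepsilon))$ by \eqref{eq:grow}. Stop at the first $n$ with $t_n\ge\mu$. Then $t_n=\mu(1+O(\varepsilon))$ and $n=O(\frac1{K\varepsilon}\ln\frac1{K\varepsilon})$, which gives the bound on the length. Finally measure the projection onto the nominal state $\psi_x$, with weights $\frac12$, and click if this state is not found.

By \eqref{eq:fault}, the total probability of a fault is $O(\varepsilon)$. Without a fault, the click probability is $0$ on input $x$ and $1-e^{-t_n}$ on input $y$. This proves (i) and (ii).

\emph{The cost.} Let $q_j:=\varepsilon t_j$. On input $y$, let $I_j$ indicate the component $h_y$ in step $j$. After a fault, draw $I_j$ independently with the same probability $q_j(1+O(\varepsilon))$ instead. The $I_j$ are then independent. Without a fault, outcome $\Id-P$ requires $I_j=1$, so the cost is at most
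\[
\hat C:=\ln8+\sum_{j<n}\big(I_j\ln(1/q_j)+2q_j\big).
\]
For $t\in[t_j,t_{j+1}]$ we have $\ln(1/q_j)\le\omega+\ln(2/t)$. By \eqref{eq:grow}, for $i=0,1,2$,
\begin{align*}
\sum_{j<n}q_j\ln^i\frac1{q_j}&\le\frac{1+O(\varepsilon)}K\int_0^{t_n}\Big(\omega+\ln\frac2t\Big)^i dt\\
&=(1+o(1))\,\mu\omega^i/K .
\end{align*}
Since $K=O(1)$, the term $\ln 8$ is negligible, and (iii) follows.
\end{proof}

\begin{lemma}\label{lem:verify}
Fix $\gamma\in(0,1)$. As $B\to\infty$, uniformly in $x,y$, there is a protocol $\mathsf V(\gamma,B)$ of length $e^{O(\sqrt B)}/K^2$ with the following properties. On input $x$ it accepts with probability at most $e^{-(1-\gamma-o(1))B}$. On input $y$, with probability $1-o(1)$, it accepts and has cost at most $(1+o(1))B/K$.
\end{lemma}

\begin{proof}
Run $\mathsf B(\gamma,\sqrt B)$ a total of $k:=\lceil\sqrt B/\gamma\rceil$ times, and accept if there are at least $(1-\gamma)\sqrt B$ clicks. On input $x$ this has probability at most
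\[
2^k\big(O(e^{-\sqrt B})\big)^{(1-\gamma)\sqrt B}=e^{-(1-\gamma-o(1))B}.
\]
On input $y$ the number of clicks is binomial with mean at least $(1-\gamma/2-o(1))\sqrt B$, so the protocol accepts with probability $1-o(1)$. Except with probability $O(ke^{-\sqrt B})=o(1)$, the cost is at most the sum of the $k$ variables $\hat C$. This sum has mean at most $(1+o(1))B/K$ and variance $O(B^{3/2}/K)=o(B^2/K^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Theorem \ref{th:opt}: Proof}]
Corollary~\ref{cor:gauss} gives the upper bound in (a) and the inequality $r^*\ge r$. We prove the reverse bounds.

\smallskip
(a) We may assume $K>0$. Fix $\gamma\in(0,1)$, and put $B:=(1-\gamma)Kd\ln2$ and $C_{\max}:=(1-\gamma/2)d\ln2$. The length of $\mathsf V(\gamma,B)$ is $e^{o(d)}$, so Lemma~\ref{lem:compile} applies for large $d$. The resulting circuit accepts $y$ with probability $\pi_y=1-o(1)$, and it accepts $x$ with probability $\pi_x\le e^{-(1-\gamma-o(1))B}$. By data processing,
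\begin{align*}
D(\tilde\rho_L(y)\Vert\tilde\rho_L(x))&\ge\pi_y\ln(1/\pi_x)-\ln2\\
&\ge\big((1-\gamma)^2-o(1)\big)Kd\ln2 .
\end{align*}
Since $\gamma$ is arbitrary, \eqref{eq:K} gives the claim.

\smallskip
(b) Let $\ell:=\ln\frac1{1-p}$, so that $\ell\to\infty$, $\ell=o(d)$ and $\kappa(p)=\ell/2+O(1)$. Fix $\theta\in(\frac12,1)$. For $\gamma>0$, an integer $N$ and $1\le i\le N$, define
\[
s_i:=\theta\,\frac{N-i}N,\qquad\mu_i:=\frac{\theta}{N(1+2\gamma-s_i)},
\]
and $\omega_i:=(1+2\gamma-s_i)\ell$. As $N\to\infty$ and $\gamma\to0$,
\[
\sum_i\mu_i\to\int_0^\theta\frac{ds}{1-s}=\ln\frac1{1-\theta}>\ln2 .
\]
Fix $N$ large and $\gamma$ arbitrarily small such that $\sum_i\mu_i>\ln2$ and all $\mu_i\le1$. Choose $x,y$ as close as possible subject to
\[
K=(1+2\gamma)\,\theta\ell/(d\ln2).
\]
This value tends to zero, so by \eqref{eq:K} such $x,y$ exist for large $d$, and $|x-y|=(2+o(1))\sinh(\sigma^2/2)\sqrt K$.

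The protocol runs $\mathsf B(\mu_1,\omega_1),\dots,\mathsf B(\mu_N,\omega_N)$ in turn until the first click. If the click occurs at stage $i<N$, it runs $\mathsf V(\gamma,s_i\ell)$ and returns that decision. If it occurs at stage $N$, it accepts. If there is no click, it rejects.

On input $x$, acceptance through stage $i$ has probability at most
\[
O(e^{-\omega_i})\,e^{-(1-\gamma-o(1))s_i\ell}\le e^{-(1+\gamma-o(1))\ell}.
\]
The sum over the $N$ stages is at most $e^{-\ell}=1-p$ for large $d$. On input $y$, the acceptance probability tends to $1-\exp(-\sum_i\mu_i)>\frac12$.

It remains to bound the cost on input $y$. For each stage, $\hat C$ has mean at most $(1+o(1))\theta\ell/(NK)$. Its variance is $O(\ell^2/K)=o(\ell^2/K^2)$, because $K\to0$. So, with probability $1-o(1)$, a run whose last stage is $i$ has total cost at most
\[
(1+o(1))\Big(\frac{i\theta}N+s_i\Big)\frac\ell K=(1+o(1))\frac{\theta\ell}K .
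\]
Take $C_{\max}:=(1+\gamma)\theta\ell/K=\frac{1+\gamma}{1+2\gamma}\,d\ln2$. Stopping at this cost changes the acceptance probability on $y$ by $o(1)$, and it does not increase the one on $x$. The logarithm of the length is $O(\ell+\ln d)=o(d)$, so Lemma~\ref{lem:compile} applies.

Let $f$ be the rejection probability of the resulting circuit. For large $d$ we have $f(x)\ge p$ and $f(y)<\frac12$. Hence
\[
\frac{r^*}{r}\le\frac{|x-y|}{r}=\sqrt{2\theta(1+2\gamma)}+o(1).
\]
Letting $\theta\downarrow\frac12$ and $\gamma\downarrow0$ proves (b).

\smallskip
(c) Choose an integer $m\ge1$ with $\frac{m-1}m\le\eta\le\frac m{m+1}$. Then $m\le1/(1-\eta)\le1+2/\sigma^2$. Let $n$ be the largest odd integer with $n\le d$. Prepare $n$ qubits in $\ket+$, apply $m$ Gaussian $Z$-rotation layers to each, and measure each in the $Y$ basis. On input $z$ the outcomes are independent signs with mean $\eta^m\sin(mz)$. Let $f$ be the probability that their sum is positive. Then $f(0)=\frac12$, and $f(h/\sqrt d)\to\Phi(hm\eta^m)$ for fixed $h$ by the central limit theorem. Thus
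\[
\limsup_{d\to\infty}\sqrt d\,r^*\le\Phi^{-1}(p)/(m\eta^m).
\]
Corollary~\ref{cor:gauss}(c) gives $\sqrt d\,r\ge(1-\eta^2)\Phi^{-1}(p)/(2\eta\sqrt{\ln2})$. It therefore suffices to show that
\[
\Psi_m(\eta):=m\eta^{m-1}(1-\eta^2)\ge2/e .
\]
The function $\Psi_m$ is log-concave, so we only need to check the two ends of the interval for $\eta$. We have $\Psi_1(0)=1$, and $\Psi_m(\frac{m-1}m)=\Psi_{m-1}(\frac{m-1}m)$ for $m\ge2$. So the right ends suffice. With $u:=1/(m+1)$,
\begin{align*}
m\ln\Big(1+\frac1m\Big)&=1-\sum_{k\ge1}\frac{u^k}{k(k+1)}\\
&\le1-\sum_{k\ge1}\frac{u^k}{k2^k}=1+\ln\Big(1-\frac u2\Big).
\end{align*}
Hence $\Psi_m(\frac m{m+1})=(2-u)(1+\frac1m)^{-m}\ge2/e$.
\end{proof}

\end{document}
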